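# Locating the essential supremum of a regression function without continuity

Claude

*Autonomous unpublished manuscript*

**Abstract**

From independent copies of an $\mathbb R^d\times\mathbb R$-valued random vector $(X,Y)$ we want to find points at which the regression function $m$ approaches its essential supremum. Almost sure convergence is known to be attainable for uniformly continuous $m$. We construct an estimate which converges in probability without any regularity of $m$, and almost surely as soon as Lusin's theorem holds for $m$ with a prescribed, arbitrarily slow rate. Prescribing a rate is necessary. In particular, no estimate converges almost surely for all bounded, infinitely differentiable $m$. If the essential supremum is known to lie in a set $S$, then almost sure convergence without any regularity is possible if and only if every point of $S$ is isolated from the left. We assume only that $m$ is essentially bounded from above and that the negative part of $Y$ has some fixed superlinear moment.

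*AMS classification:* Primary 62G08; secondary 62G20.

*Key words and phrases:* Essential supremum, Lusin's theorem, mode, nonparametric regression, weak and strong consistency.

## 1 Introduction

Consider a random vector $(X,Y)$ in $\mathbb R^d\times\mathbb R$ with design distribution $\mu=\mathbf P_X$ and regression function $m(x)=\mathbf E\{Y|X=x\}$, and put

$$M:=\operatorname{ess\,sup}(m)=\inf\{t\in\mathbb R:\mu(\{m>t\})=0\}.\tag{1}$$

We observe a sample $\mathcal D_n=((X_1,Y_1),\dots,(X_n,Y_n))$ of independent copies of $(X,Y)$. From it we would like to learn how large $m$ can be, and where it is that large. So we look for functions $\hat M_n$ and $\hat X_n$ of $\mathcal D_n$ with

$$\hat M_n\to M\quad a.s.\tag{2}$$

and

$$m(\hat X_n)\to M\quad a.s.\tag{3}$$

Both properties follow from the uniform consistency of the nearest neighbor estimate. Devroye (1978) proved this for bounded $X$, continuous $m$ and bounded conditional moments of some order $r>2d+1$.

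The work closest to ours is Theorem 1 of Kohler, Krzyżak and Walk (2011), who maximize a kernel estimate over the region containing enough data. They obtain (2) if $m$ is essentially bounded and $\mathbf E\{|Y|\log_+|Y|\}<\infty$. They obtain (3) if, moreover, $m$ is uniformly continuous. As far as we know, this is still the most general result on (3).

Later work has concentrated on rates of convergence under smoothness assumptions, see, e.g., Wang, Balakrishnan and Singh (2018), Jiang (2019) and Akhavan, Gogolashvili and Tsybakov (2024). In random search one can average repeated measurements at the same point (see, e.g., Zhou and Jiang (2026)), but this is impossible with our data.

In this paper we determine how much regularity (3) requires. Define the *Lusin modulus* of $m$ by

$$\lambda_m(\epsilon,\delta):=\inf\big\{\mu(D^c):\ D\text{ Borel},\ |m(x)-m(z)|\le\epsilon\text{ for all }x,z\in D\text{ with }\|x-z\|\le\delta\big\}.$$

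For uniformly continuous $m$ it vanishes when $\delta$ is small. By Lusin's theorem it tends to zero as $\delta\to0$ for **every** real-valued measurable $m$. Call a nondecreasing function $\gamma:(0,\infty)\to(0,\infty)$ with $\gamma(0+)=0$ a *rate*, and say that $m$ *has Lusin rate* $\gamma$ if

$$\lambda_m(\epsilon,\delta)=O(\gamma(\delta))\quad(\delta\to0)\qquad\text{for every }\epsilon>0.\tag{4}$$

The constant in (4) may depend on $\epsilon$ and on the distribution. For $M<\infty$, and under a moment condition weaker than the one above, we show the following.

* Convergence in probability in (3) needs no regularity at all.
* For any given rate $\gamma$, however slow, one estimate satisfies (3) whenever (4) holds.
* A family of rates can be handled by a single estimate if and only if all its members are $O(\gamma_0)$ for one rate $\gamma_0$. Uniform continuity cannot be replaced by continuity, whatever estimate is used.
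* If it is known that $M\in S$, then (3) can be achieved without regularity if and only if no point of $S$ is a limit from the left of other points of $S$.

Several ingredients are borrowed. Maximizing an estimate over sample points goes back at least to Devroye (1979) for densities; see Jiang (2019) for regression. Random perturbations on a scale too fine for the sample to resolve are familiar from slow-rate theorems (Devroye (1982); Györfi et al. (2002), Chapter 3) and from distribution-free inference (Barber (2020)). Proposition 1 uses the rare large values of Bahadur and Savage (1956).

The additional idea in our negative results is that consistency itself forces an estimate to visit many separated places. It then hits a hidden zero of $m$, even if such zeros occupy a tiny fraction of each place.

### 1.1 Notation

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean norm and the maximum norm on $\mathbb R^d$. Further, $y^+=\max\{y,0\}$, $y^-=\max\{-y,0\}$, $\log_+y=\log\max\{y,1\}$ and $T_Ly=\max\{-L,\min\{y,L\}\}$.

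A measurable function $\varphi:[0,\infty)\to[0,\infty)$ is *superlinear* if $\varphi(y)/y\to\infty$ as $y\to\infty$. We always have $\mathbf EY^-<\infty$, so $m$ and $M$ are well defined with values in $(-\infty,\infty]$.

For given $\mu$ and measurable $f:\mathbb R^d\to[0,1/2]$, the symbol $\mathbf P_f$ refers to data with $X\sim\mu$, $Y\in\{-1,1\}$ and $\mathbf P\{Y=y|X=x\}=(1+yf(x))/2$. Their regression function is $f$.

### 1.2 Outline

Section 2 describes the estimates. Section 3 states the results, and Section 4 contains the proofs.

## 2 Definition of the estimates

Fix a superlinear function $\varphi$ and a rate $\gamma$. For $k\in\mathbb N$ choose integers $L_k\ge k$, $q_k\ge k$ and $N_k$ such that

$$\varphi(y)\ge k^4y\ \text{ for }y\ge L_k,\qquad\gamma(\sqrt d/q_k)\le k^{-3},\qquad N_k\ge k^8L_k^2(2kq_k)^d.\tag{5}$$

Partition $\mathbb R^d$ into the cubes $(v+[0,1)^d)/q_k$, $v\in\mathbb Z^d$, and let $A_k(x)$ be the cube containing $x$. The box $Q_k=[-k,k)^d$ consists of $(2kq_k)^d$ of these cubes.

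Split the data into consecutive blocks of lengths $N_k+k$ $(k=1,2,\dots)$, and let $n_k$ be the last index of block $k$. The first $N_k$ indices of block $k$ form the training set $\mathcal T_k$. The $X$-values of the remaining $k$ observations are the *candidates* $Z_{k,1},\dots,Z_{k,k}$.

With $0/0=0$, define the truncated partitioning estimate

$$m_k(x):=\frac{\sum_{i\in\mathcal T_k}T_{L_k}Y_i\cdot1_{A_k(x)}(X_i)}{\sum_{i\in\mathcal T_k}1_{A_k(x)}(X_i)}\quad(x\in Q_k),\qquad m_k(x):=-L_k\quad(x\notin Q_k).$$

Let $Z_k$ be the first candidate of block $k$ at which $m_k$ is largest. Our estimates are

$$\hat M_n:=m_k(Z_k)\quad\text{and}\quad\hat X_n:=Z_k\qquad(n_k\le n<n_{k+1}).\tag{6}$$

For $n<n_1$ put $\hat M_n=0$ and $\hat X_n=X_1$.

If $M$ is known to lie in a set $S\subseteq\mathbb R$, we also use a second estimate. Put $V_k=m_k(Z_k)-1/k$, $\kappa_0=0$ and

$$\kappa_l:=\inf\{k>\kappa_{l-1}:[V_k,V_k+2^{-l}]\cap S\ne\emptyset\}\qquad(l\in\mathbb N).$$

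Define

$$\check X_n:=Z_{\kappa_l}\quad\text{for the largest }l\ge1\text{ with }\kappa_l<\infty\text{ and }n_{\kappa_l}\le n,\tag{7}$$

and $\check X_n=X_1$ if there is no such $l$.

**Remark 1.** The estimates (6) require only a maximization over finitely many points. Both $\hat X_n$ and $\check X_n$ are sample points, so our assertions about them hold for every version of $m$.

**Remark 2.** The estimates change rarely. This is deliberate, because every new point carries a small risk of being bad, and for (3) we make these risks summable. The parameters in (5) are not tuned for speed of convergence.

## 3 Main results

We begin with the estimates (6).

**Theorem 1** *Let $\varphi$ be superlinear, let $\gamma$ be a rate, and define $\hat M_n$ and $\hat X_n$ by (5) and (6). Let the distribution of $(X,Y)$ be arbitrary subject to*

$$\mathbf E\varphi(Y^-)<\infty.\tag{8}$$

**a)** *$\hat M_n\to M$ a.s., whether $M$ is finite or not.*

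**b)** *If $M<\infty$, then $m(\hat X_n)\to M$ in probability.*

**c)** *If $M<\infty$ and $m$ has Lusin rate $\gamma$, then $m(\hat X_n)\to M$ a.s.*

**Remark 3.** With $\varphi(y)=y\log_+y$ and any $\gamma$, parts a) and c) give both conclusions of Theorem 1 in Kohler, Krzyżak and Walk (2011), with the estimates (6) in place of their kernel estimates. One may equally take $\varphi(y)=y\log_+\log_+y$. No moment condition is imposed on $Y^+$, and a) needs no boundedness of $m$.

**Remark 4.** The single rate $\gamma(\delta)=1/\log(e+1/\delta)$ already covers many discontinuous functions.

(i) Let $m$ be uniformly continuous on each cell of a finite Borel partition. Suppose the closed $\delta$-neighborhood of the cell boundaries has $\mu$-measure $O(\delta^\alpha)$ for some $\alpha>0$. Taking its complement as $D$ gives (4).

(ii) Let $m$ be bounded, and let $m_\delta(x)$ be its Lebesgue average over the ball of radius $\sqrt\delta$ around $x$. Then $|m_\delta(x)-m_\delta(z)|=O(\sqrt\delta)$ uniformly in $\|x-z\|\le\delta$. The choice $D=\{|m-m_\delta|\le\epsilon/3\}$ and Markov's inequality give, for small $\delta$,

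$$\lambda_m(\epsilon,\delta)\le\frac3\epsilon\sup_{\|u\|\le\sqrt\delta}\int|m(x+u)-m(x)|\,\mu(dx).$$

So if $\mu$ has a bounded density, (4) holds for all bounded functions of bounded variation, and for all bounded functions in any Sobolev space $W^{s,p}(\mathbb R^d)$ with $s>0$ and $p\ge1$. Neither $s$ nor $p$ has to be known.

**Remark 5.** For fixed $\mu$, every countable union of compact sets $\mathcal K_i\subseteq L_1(\mu)$ is covered by one rate. Indeed, approximation by finitely many uniformly continuous functions and Markov's inequality show that $\gamma_{i,j}(\delta)=\sup_{m\in\mathcal K_i}\lambda_m(1/j,\delta)$ tends to zero as $\delta\to0$. Hence $\gamma(\delta)=\delta+\sum_{i,j}2^{-i-j}\gamma_{i,j}(\delta)$ will do.

The next theorem shows that no estimate can do without a prescribed rate, even if $\mu$ is known and $Y$ is binary.

**Theorem 2** *Let $\mu$ have no atoms. Let $\tilde X_n=\tilde X_n(\mathcal D_n)$ be any estimate such that $f(\tilde X_n)\to\operatorname{ess\,sup}(f)$ in $\mathbf P_f$-probability for all infinitely differentiable $f:\mathbb R^d\to[0,1/2]$ with compact support.*

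*Then there is a rate $\gamma_0$ with the following property. For every rate $\gamma$ which is not $O(\gamma_0)$ as $\delta\to0$, there is a function $m:\mathbb R^d\to[0,1/2]$ with Lusin rate $\gamma$ such that $\operatorname{ess\,sup}(m)\ge1/4$ and*

$$\mathbf P_m\{m(\tilde X_n)=0\text{ for infinitely many }n\}=1.\tag{9}$$

*This function is infinitely differentiable outside one point. If the support of $\mu$ is unbounded, it is infinitely differentiable everywhere.*

**Corollary 1** *Let $\mu$ have no atoms, let $\varphi$ be superlinear and let $\Gamma$ be a nonempty set of rates. Consider all distributions with design $\mu$ which satisfy (8) and $M<\infty$, and whose regression function has some Lusin rate $\gamma\in\Gamma$. An estimate satisfying (3) for all of them (and all versions of $m$) exists if and only if there is a rate $\gamma_0$ such that $\gamma=O(\gamma_0)$ for every $\gamma\in\Gamma$.*

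**Remark 6.** Take $\mu$ standard normal and $\gamma=\sqrt{\gamma_0}$ in Theorem 2. It follows that no estimate satisfies (3) for all bounded, infinitely differentiable regression functions. Thus Theorem 1 b) cannot be strengthened to almost sure convergence by any choice of the estimate.

Knowledge about the value $M$ can replace regularity altogether, and we can say exactly which knowledge suffices.

**Theorem 3** *Let $S\subseteq\mathbb R$ be nonempty, and consider the condition*

$$\text{for every }s\in S\text{ there is }\eta>0\text{ with }S\cap(s-\eta,s)=\emptyset.\tag{10}$$

**a)** *If (10) holds, the estimate (7) satisfies $m(\check X_n)\to M$ a.s. for all distributions with (8) and $M\in S$.*

**b)** *If (10) fails and $\mu$ has no atoms, then every estimate violates (3) for some distribution with design $\mu$, two-valued $Y$, $M\in S$ and a regression function which is infinitely differentiable outside one point.*

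For example, it suffices to know $M$, or to know that $M$ is an integer. It does not suffice to know that $M\in\{1\}\cup\{1-1/l:l\in\mathbb N\}$.

Finally, superlinearity of $\varphi$ cannot be omitted from Theorem 1.

**Proposition 1** *Let $\mu$ have no atoms. Consider the distributions with design $\mu$, $Y\le1$, $\mathbf E\{|Y|\,|X\}\le2$ and an infinitely differentiable $m$ with compact support. Neither (2) nor (3) can be achieved for all of them, even with convergence in probability.*

## 4 Proofs

For $x$ with $\mu(A_k(x))>0$ put

$$\bar m_k(x)=\mathbf E\{Y|X\in A_k(x)\}\quad\text{and}\quad g_k(x)=\mathbf E\{T_{L_k}Y|X\in A_k(x)\}.$$

Cubes of measure zero almost surely contain no data and will be ignored. Note that $\bar m_k\le M$.

**Proof of Theorem 1. a)** Let $A\subseteq Q_k$ be a cube of the $k$-th partition, and let $\nu$ be the number of training points in $A$. Given $\nu$, the mean square of $m_k-g_k$ on $A$ is at most $L_k^2/\max\{\nu,1\}\le2L_k^2/(\nu+1)$. Since $\nu$ is binomial, $\mathbf E\{1/(\nu+1)\}\le1/((N_k+1)\mu(A))$. Summation over $A$, the Cauchy–Schwarz inequality and (5) yield

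$$\mathbf E\int_{Q_k}|m_k-g_k|\,d\mu\le\left(\frac{2L_k^2(2kq_k)^d}{N_k}\right)^{1/2}\le\frac2{k^4}.\tag{11}$$

Outside $Q_k$ we have $m_k=-L_k\le g_k$. Moreover, by (5),

$$T_{L_k}y\le y+y^-1_{\{y^->L_k\}}\le y+k^{-4}\varphi(y^-),$$

so that $\int(g_k-\bar m_k)^+d\mu\le k^{-4}\mathbf E\varphi(Y^-)$. Consequently

$$\mathbf E\int(m_k-\bar m_k)^+d\mu\le\frac{2+\mathbf E\varphi(Y^-)}{k^4}.$$

The $k$ candidates are independent of $m_k$. By Markov's inequality, the probability that $m_k>\bar m_k+1/k$ at one of them is $O(k^{-2})$. The Borel–Cantelli lemma shows that, with probability one,

$$V_k=m_k(Z_k)-\frac1k\le\bar m_k(Z_k)\le M\quad\text{for all large }k.\tag{12}$$

For the lower bound fix $t<M$. By monotone convergence there is $L>0$ such that the integrable function $u(x)=\mathbf E\{\min\{Y,L\}|X=x\}$ satisfies $\mu(\{u>t\})>0$.

Let $u_k(x)$ be the $\mu$-average of $u$ over $A_k(x)$. Then $u_k\to u$ in $L_1(\mu)$. Indeed, this is clear for bounded uniformly continuous functions, these are dense in $L_1(\mu)$, and averaging is a contraction. For $L_k\ge L$ we have $g_k\ge u_k$, and $\mu(Q_k)\to1$. Hence there is $\theta>0$ with

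$$\mu(\{x\in Q_k:g_k(x)>t\})\ge\theta\quad\text{for all large }k.$$

The probability that no candidate of block $k$ lies in this set is at most $(1-\theta)^k$. By (11), the probability that $|m_k-g_k|>1/k$ at some candidate in $Q_k$ is at most $2k^{-2}$. Both bounds are summable, so $\liminf_km_k(Z_k)\ge t$ a.s.

Letting $t\uparrow M$ along a sequence and using (12), we obtain

$$m_k(Z_k)\to M\quad\text{and}\quad\bar m_k(Z_k)\to M\quad a.s.\tag{13}$$

**b)** Let $\mathcal G_k$ be the $\sigma$-algebra generated by the blocks $1,\dots,k-1$, the training data of block $k$, and the cubes $A_k(Z_{k,1}),\dots,A_k(Z_{k,k})$. Since $m_k$ is constant on cubes, the index of the selected candidate is $\mathcal G_k$-measurable, and so are $V_k$ and $\bar m_k(Z_k)$.

Given $\mathcal G_k$, the point $Z_k$ therefore has distribution $\mu(\,\cdot\,|A_k(Z_k))$. As $M-m\ge0$ $\mu$-almost everywhere, Markov's inequality gives

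$$\mathbf P\{m(Z_k)<M-\epsilon\,|\,\mathcal G_k\}\le\frac{M-\bar m_k(Z_k)}\epsilon\qquad(\epsilon>0).\tag{14}$$

The left side is bounded by one and tends to zero a.s. by (13). Since $m(Z_k)\le M$ a.s., dominated convergence proves b).

**c)** Fix $\epsilon>0$ and put

$$H_k=\{x:\bar m_k(x)>M-\epsilon,\ m(x)<M-3\epsilon\}.$$

We claim that

$$\mu(H_k)\le\lambda_m(\epsilon,\sqrt d/q_k).\tag{15}$$

Let $D$ be any set admitted in the definition of the right side. Let $A$ be a cube on which $\bar m_k>M-\epsilon$. Markov's inequality gives

$$\mu(A\cap H_k)\le\mu(A\cap\{m<M-2\epsilon\})\le\mu(A)/2.$$

If $A\cap D\cap H_k=\emptyset$, then clearly $\mu(A\cap H_k)\le\mu(A\setminus D)$. Otherwise $A\cap D$ contains a point where $m<M-3\epsilon$. Since $A$ has diameter $\sqrt d/q_k$, we then have $m<M-2\epsilon$ on all of $A\cap D$. Hence $\mu(A\cap D)\le\mu(A)/2$, and again

$$\mu(A\cap H_k)\le\mu(A)/2\le\mu(A\setminus D).$$

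Summing over $A$ and taking the infimum over $D$ proves (15).

By (4), (5) and (15), $\mathbf P\{Z_k\in H_k\}\le k\mu(H_k)=O(k^{-2})$. So almost surely $Z_k\notin H_k$ for all large $k$. Together with (13), this gives $\liminf_km(Z_k)\ge M-3\epsilon$ a.s. Now let $\epsilon\to0$ along a sequence. □

The negative results use a common construction. Let $\mu$ have no atoms, so that its support has no isolated points. Choose distinct points $a_1,a_2,\dots$ in the support. If the support is unbounded, let $\|a_i\|\to\infty$. Otherwise let them converge to a point $a_\infty$ different from all $a_i$.

Choose pairwise disjoint closed balls $B_i$ with centers $a_i$ and radii in $(0,1/i]$. Choose infinitely differentiable functions $\psi_i:\mathbb R^d\to[0,1]$ which vanish outside $B_i$ and satisfy $\psi_i(a_i)=1$. Put

$$U_j=\bigcup_{i\ge j}B_i\quad\text{and}\quad w_j=\mu(U_j).$$

Then $U_j\downarrow\emptyset$, $w_j>0$ and $w_j\downarrow0$.

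Let $\mathcal F$ be the set of all $f:\mathbb R^d\to[0,1/2]$ of the form $\sum_if^{(i)}$, where $f^{(i)}$ is infinitely differentiable and vanishes outside $B_i$. Every $f\in\mathcal F$ has the smoothness asserted in Theorem 2, and $\operatorname{ess\,sup}(f)\ge f(a_i)$ for all $i$. Let $\mathcal F_0\subset\mathcal F$ consist of the finite sums with $\max f<1/2$. These functions are Lipschitz continuous.

If $f=g$ outside $U_j$, samples from $\mathbf P_f$ and $\mathbf P_g$ can be coupled so that they agree unless some $X_i$ falls in $U_j$. Hence, for events $E$ determined by $\mathcal D_n$,

$$|\mathbf P_f(E)-\mathbf P_g(E)|\le nw_j.\tag{16}$$

The following lemma holds for every estimate $\tilde X_n$.

**Lemma 1** *Let $p,\eta\in(0,1)$, put $\beta=(1-p)^{2^d}$, and let $K\in\mathbb N$ satisfy $(1-\beta/3)^K\le\eta$. Let $F\in\mathcal F$ with $F\le p/2$. Let $C_1,\dots,C_K$ be pairwise disjoint finite unions of the balls $B_i$, and let $t_1,\dots,t_K\in\mathbb N$ be such that*

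$$\mathbf P_F\{\tilde X_{t_r}\in C_r\text{ for }r=1,\dots,K\}>1-\eta.\tag{17}$$

*Then there are $g\in\mathcal F$ and $j'\in\mathbb N$ such that $g\le F/p$, $g=F$ outside $C=\bigcup_rC_r$, and*

$$\mathbf P_m\{m(\tilde X_{t_r})=0\text{ for some }r\}>1-2\eta$$

*for every $m\in\mathcal F$ which equals $g$ outside $U_{j'}$.*

**Proof.** Put $N=\max_rt_r$. For $h>0$ let $G$ be the set of samples $((x_i,y_i))_{i\le N}$ for which

* the value $z_r$ of $\tilde X_{t_r}$ lies in $C_r$ for all $r$, and
* $\|x_i-x_{i'}\|_\infty\ge4h$ for all $i\ne i'$.

Since $\mu$ has no atoms, (17) allows us to choose $h$ so small that $\mathbf P_F\{\mathcal D_N\in G\}>1-\eta$. We also take $h$ so small that the compact sets $C_r$ have mutual $\|\cdot\|_\infty$-distance at least $4h$.

Choose an infinitely differentiable $\chi\ge0$ with $\chi(u)=0$ for $\|u\|_\infty\ge1$ and $\sum_{v\in\mathbb Z^d}\chi(u-v)=1$ for all $u$. Let $W=(W_v)_{v\in\mathbb Z^d}$ have independent entries, equal to $1/p$ with probability $p$ and to $0$ otherwise. Define

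$$g_W(x)=F(x)\sum_v\chi(x/h-v)W_v\quad(x\in C),\qquad g_W(x)=F(x)\quad(x\notin C).$$

Then $g_W\in\mathcal F$, $g_W\le F/p$ and $\mathbf E_Wg_W(x)=F(x)$. The value $g_W(x)$ depends only on the $W_v$ with

$$v\in I(x):=\{v\in\mathbb Z^d:\|x/h-v\|_\infty<1\}.$$

The set $I(x)$ has at most $2^d$ elements, and $I(x)\cap I(x')\ne\emptyset$ implies $\|x-x'\|_\infty<2h$.

Fix a sample in $G$. The likelihood ratio of $\mathbf P_{g_W}$ with respect to $\mathbf P_F$ at this sample is $\prod_{i\le N}\ell_i$, where

$$\ell_i=\frac{1+y_ig_W(x_i)}{1+y_iF(x_i)}\ge\frac13\quad\text{and}\quad\mathbf E_W\ell_i=1.$$

Let $E_r$ be the event that $W_v=0$ for all $v\in I(z_r)$. It has probability at least $\beta$, and on it $g_W(z_r)=0$.

By the choice of $h$, the sets $I(x_i)$ are pairwise disjoint, and so are the sets $I(z_r)$. Moreover, each $I(z_r)$ meets at most one $I(x_i)$, and each $I(x_i)$ meets at most one $I(z_r)$. Put $\ell^{(r)}=\ell_i$ if $I(z_r)$ meets $I(x_i)$, and $\ell^{(r)}=1$ if there is no such $i$. Independence of the $W_v$ gives $\mathbf E_W\prod_i\ell_i=1$ and

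$$\mathbf E_W\Big\{\prod_i\ell_i\prod_r1_{E_r^c}\Big\}=\prod_r\big(1-\mathbf E_W\{\ell^{(r)}1_{E_r}\}\big)\le(1-\beta/3)^K\le\eta.$$

Integrating over $G$ and using Fubini's theorem, we get

$$\mathbf E_W\mathbf P_{g_W}\{\mathcal D_N\in G,\ g_W(\tilde X_{t_r})=0\text{ for some }r\}\ge(1-\eta)\mathbf P_F\{\mathcal D_N\in G\}>1-2\eta.$$

Thus there is a realization $g$ of $g_W$ for which the event

$$E=\{\mathcal D_N\in G,\ g(\tilde X_{t_r})=0\text{ for some }r\}$$

satisfies $\mathbf P_g(E)>1-2\eta$. Choose $j'$ so large that $U_{j'}\cap C=\emptyset$ and $\mathbf P_g(E)-Nw_{j'}>1-2\eta$.

If $m=g$ outside $U_{j'}$, then $m=g$ on $C$, so on $E$ we have $m(\tilde X_{t_r})=0$ for some $r$. The assertion follows from (16). □

**Proof of Theorem 2.** *In the first step* we show the following. For every $f\in\mathcal F_0$ and $j\ge2$ there are $g\in\mathcal F_0$ and $j'>j$ such that $g=f$ outside $U_j$ and

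$$\mathbf P_m\{m(\tilde X_n)=0\text{ for some }n\ge j\}>1-1/j\tag{18}$$

for every $m\in\mathcal F$ which equals $g$ outside $U_{j'}$.

Take $p\in(2\max f,1)$, $\eta=1/(2j)$ and $K$ as in Lemma 1. Choose levels

$$\max f=c_0<c_1<\dots<c_K<p/2,$$

and choose $i_1\ge j$ such that $f=0$ on $U_{i_1}$. Starting with $F_0=f$, proceed as follows for $r=1,\dots,K$.

Put $F_r=F_{r-1}+c_r\psi_{i_r}$. This function has essential supremum $c_r$ and is at most $c_{r-1}$ outside $B_{i_r}$. By the assumption on $\tilde X_n$ there is $t_r\ge j$ with

$$\mathbf P_{F_r}\{\tilde X_{t_r}\in B_{i_r}\}>1-\eta/(2K).$$

Then choose $i_{r+1}>i_r$ with $t_rw_{i_{r+1}}\le\eta/(2K)$.

The function $F=F_K$ equals $F_r$ outside $U_{i_{r+1}}$. So (16) implies (17) with $C_r=B_{i_r}$. Lemma 1 provides $g$ and $j'$, and we may enlarge $j'$ so that $j'>j$. Since $g\le F/p$ and $c_K/p<1/2$, we have $g\in\mathcal F_0$.

*In the second step* we define $\gamma_0$. Put $f_\emptyset=\psi_1/4$. For a nonempty finite set $J\subset\{2,3,\dots\}$ with largest element $j$, define $f_J$ and $j'(J)$ recursively by applying the first step to $f_{J\setminus\{j\}}$ and $j$.

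Only finitely many sets $J$ have a given largest element. So there is a sequence $\delta_2>\delta_3>\dots$ tending to zero such that

$$|f_J(x)-f_J(z)|\le1/j\quad\text{whenever }\max J=j\text{ and }\|x-z\|\le\delta_j.\tag{19}$$

Put $\gamma_0(\delta)=w_j$ for $\delta_{j+1}<\delta\le\delta_j$, and $\gamma_0(\delta)=1$ for $\delta>\delta_2$. This is a rate.

*In the third step* we construct $m$. Let $\gamma$ be a rate which is not $O(\gamma_0)$. Then $\gamma(\delta_j)\ge w_j$ for infinitely many $j$, since otherwise monotonicity of $\gamma$ would give $\gamma\le\gamma_0$ near zero. Among these indices choose $j_1<j_2<\dots$ such that

$$j_{l+1}\ge j'(J_l),\quad\text{where }J_l=\{j_1,\dots,j_l\}.$$

We have $f_{J_{l+1}}=f_{J_l}$ outside $U_{j_{l+1}}$, and $U_j\downarrow\emptyset$. So there is $m\in\mathcal F$ which equals $f_{J_l}$ outside $U_{j_{l+1}}$ for every $l$. It satisfies $\operatorname{ess\,sup}(m)\ge m(a_1)=1/4$.

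Inequality (18) holds for this $m$ and every $j=j_l$. The events in (18) decrease in $j$, so their intersection has probability one. This is (9).

It remains to check (4). Let $\epsilon>0$, let $l$ satisfy $1/j_l\le\epsilon$, and let $\delta_{j_{l+1}}<\delta\le\delta_{j_l}$. By (19), the complement of $U_{j_{l+1}}$ is admitted in the definition of $\lambda_m(\epsilon,\delta)$. Hence

$$\lambda_m(\epsilon,\delta)\le w_{j_{l+1}}\le\gamma(\delta_{j_{l+1}})\le\gamma(\delta).$$

This covers all sufficiently small $\delta$. □

**Proof of Corollary 1.** If $\gamma_0$ exists, apply Theorem 1 c) with the rate $\gamma_0$.

Conversely, an estimate satisfying (3) on the whole class fulfills the assumption of Theorem 2, because uniformly continuous functions have every Lusin rate. Let $\gamma_0$ be the rate from Theorem 2. If some $\gamma\in\Gamma$ were not $O(\gamma_0)$, then (9) would contradict (3). □

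**Proof of Theorem 3. a)** The statements (12), (13) and (14) were proved without using (4). Consider an outcome for which (12) and (13) hold. For each $l$ we have $M\in[V_k,V_k+2^{-l}]$ for all large $k$. Since $M\in S$, all $\kappa_l$ are finite.

Take $\eta$ from (10) for $s=M$. For large $l$ we have $V_{\kappa_l}>M-\eta$, so every point of $S$ in $[V_{\kappa_l},V_{\kappa_l}+2^{-l}]$ is at least $M$. Such a point exists, and therefore $M\le V_{\kappa_l}+2^{-l}$. By (12), the event

$$G_l=\{\kappa_l<\infty,\ M-\bar m_{\kappa_l}(Z_{\kappa_l})\le2^{-l}\}$$

thus occurs for all large $l$, with probability one.

Since $G_l\cap\{\kappa_l=k\}\in\mathcal G_k$, inequality (14) yields, for $\epsilon>0$,

$$\mathbf P\big(G_l\cap\{m(Z_{\kappa_l})<M-\epsilon\}\big)\le\sum_k\frac{2^{-l}}\epsilon\,\mathbf P\{\kappa_l=k\}\le\frac{2^{-l}}\epsilon.$$

The Borel–Cantelli lemma gives $m(Z_{\kappa_l})\to M$ a.s., which is the assertion.

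**b)** If (10) fails, $S$ contains numbers $s_1<s_2<\dots$ together with their limit. After an increasing affine transformation of $Y$ we may assume $s_1>0$ and $s_l\uparrow1/2\in S$. Suppose that $\tilde X_n$ satisfies (3) under $\mathbf P_f$ for all $f\in\mathcal F$ with $\operatorname{ess\,sup}(f)\in S$.

Start with $f_0=0$ and $j_1=1$. Assume that $f_{l-1}\in\mathcal F_0$ vanishes on $U_{j_l}$ and satisfies $\max f_{l-1}<s_l$. Put

$$F=f_{l-1}+s_l\sum_{i\ge j_l}(1-1/i)\psi_i.$$

This function has essential supremum $s_l\in S$, while its supremum outside any $U_i$ is smaller than $s_l$. Therefore $\mathbf P_F\{\tilde X_n\in U_i\}\to1$ as $n\to\infty$, for each $i$.

Take $p\in(s_l/s_{l+1},1)$, $\eta=1/(2l)$ and $K$ as in Lemma 1. Note that $F\le s_l<p/2$. Starting with $i_1=j_l$, choose successively $t_r\ge l$ and then $i_{r+1}>i_r$ such that $C_r=U_{i_r}\setminus U_{i_{r+1}}$ satisfies

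$$\mathbf P_F\{\tilde X_{t_r}\in C_r\}>1-\eta/K\qquad(r=1,\dots,K).$$

This is possible because $U_i\downarrow\emptyset$. Now (17) holds, and Lemma 1 provides $g$ and $j'$.

Put $j_{l+1}=\max\{j',i_{K+1}+1\}$. Let $f_l$ equal $g$ outside $U_{j_{l+1}}$ and $0$ on $U_{j_{l+1}}$. Then $f_l\in\mathcal F_0$ and $\max f_l\le s_l/p<s_{l+1}$, so the recursion continues. Furthermore, $f_l=f_{l-1}$ outside $U_{j_l}$, and at the point $a_{i_{K+1}}\notin U_{j_{l+1}}$ we have $f_l=F\ge s_l(1-1/j_l)$.

Let $m\in\mathcal F$ be the function which equals $f_l$ outside $U_{j_{l+1}}$ for every $l$. Its essential supremum is $1/2\in S$. By Lemma 1,

$$\mathbf P_m\{m(\tilde X_n)=0\text{ for some }n\ge l\}>1-1/l\quad\text{for all }l.$$

Hence (9) holds, a contradiction. □

**Proof of Proposition 1.** Suppose that $\tilde M_n$, respectively $\tilde X_n$, is consistent in probability on the class. Start with $Y^{(0)}=\psi_1(X)/2$ and $i_1=2$, and proceed recursively.

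At stage $l$, the response $Y^{(l-1)}+\psi_{i_l}(X)$ belongs to the class and has regression function $\psi_1/2+\psi_{i_l}$. So there is $t_l\ge l$ such that, for this response, the event

$$E_l=\{\tilde M_{t_l}>3/4\},\quad\text{respectively}\quad E_l=\{\tilde X_{t_l}\in B_{i_l}\},$$

has probability at least $1-1/l$.

Let $R_l$ be independent of $X,R_1,\dots,R_{l-1}$, equal to $lt_l$ with probability $1/(lt_l)$ and to $0$ otherwise. Put $Y^{(l)}=Y^{(l-1)}+\psi_{i_l}(X)(1-R_l)$, and choose $i_{l+1}>i_l$ with $t_lw_{i_{l+1}}\le1/l$.

Since $\mathbf ER_l=1$ and the balls are disjoint, $Y=\lim_lY^{(l)}$ belongs to the class and has $m=\psi_1/2$. It differs from $Y^{(l-1)}+\psi_{i_l}(X)$ only if $R_l\ne0$ or $X\in U_{i_{l+1}}$. Hence, for samples of $(X,Y)$, the event $E_l$ has probability at least $1-3/l$. As $M=1/2$ and $m=0$ on $B_{i_l}$, this contradicts consistency. □
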